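# Equilibrium Existence in Multi-Agent Influence Diagrams: No Graphical Criterion Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent influence diagram (MAID) gives the structure of a game, and a parametrisation supplies its domains, probabilities and payoffs. Some diagrams have an equilibrium of a given kind under every parametrisation, and several sufficient graphical conditions for this are known. We ask for a necessary and sufficient condition, and prove that no computable one exists. It is undecidable whether a MAID guarantees a pure Nash equilibrium, even if every agent has one decision. It is also undecidable whether a MAID guarantees any Nash equilibrium in behavioural policies, even if just one agent has a second decision. Both results extend to subgame perfect and trembling hand perfect equilibria.

## 1 Introduction

Multi-agent influence diagrams (MAIDs), due to Koller and Milch [8], allow many questions about a game to be answered from a graph. Hammond et al. [6] distinguish the *diagram* from the *model*, which adds finite domains, probabilities and payoffs. They define subgames and two equilibrium refinements for these models, and give a procedure for finding the pure subgame perfect equilibria.

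A model may have no pure equilibrium. If an agent is forgetful, it may have no equilibrium in behavioural policies either. Which diagrams rule out these failures? Experience suggests that a sound and complete graphical criterion should exist, as it does for strategic relevance [8] and for several kinds of incentive [4, 15].

We show that it does not. The reason is that a diagram leaves the *sizes* of its domains open. An equilibrium may rest on a threat, and carrying out the threat may require some agents to pass on a message through their actions. Whether they have enough actions to do so is an arithmetical question, and a diagram can pose many such questions at once.

### 1.1 Contribution

First, we turn any Diophantine equation into a MAID that has a parametrisation without a pure Nash equilibrium exactly when the equation is solvable (Sections 3.1 and 3.2). Second, we extend the construction to behavioural policies and to both refinements of [6]. All six resulting problems are $\Pi^0_1$-complete, that is, equivalent to the complement of the halting problem (Section 3.3). Third, we deduce that the domains needed for a counterexample admit no computable bound.

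### 1.2 Related Work

The closest work is that of Fox et al. [5]. They show that an acyclic relevance graph, or *sufficient information*, guarantees a pure Nash equilibrium. The weaker condition of *sufficient recall* guarantees a behavioural one [7, 12]. Fox et al. also prove that deciding whether a given *model* has a Nash equilibrium is NEXPTIME-hard. That problem is decidable, whereas ours quantifies over all models on a diagram. For game trees without chance moves, Dalkey [2] characterised the structures that have a pure equilibrium for all payoffs; see also Birch [1]. A tree, however, fixes the number of actions at each move.

Li [11] proved that the conditional independencies implied by two Bayesian network structures are undecidable, and earlier used cardinalities of random variables to encode arithmetic [10]. Our input is a single graph, so the constraints on cardinalities must come from incentives. We also borrow Robinson's definition of addition from multiplication and successor [13], the forgetful agent who must repeat a choice [5, Example 2], and the observation of Kreps and Wilson [9] that sequential equilibria become perfect when payoffs may be perturbed.

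## 2 Background

We follow [6], and begin with an example showing that sufficient information is not necessary.

**Example 1 (Free advice).** *An adviser observes the market and sends a message to a client, who then invests. Both payoffs depend only on the market and the investment.*

Each decision strategically relies on the other. Yet every parametrisation has a pure Nash equilibrium: the adviser sends a constant message, and the client always makes an investment that is best under the prior.

### 2.1 Multi-Agent Influence Diagrams

**Definition 1 ([6, 8]).** A **MAID** is a directed acyclic graph of chance, decision and utility nodes. Each decision and utility node belongs to an agent, and utility nodes have no children. A **multi-agent influence model (MAIM)** on a MAID adds a finite non-empty domain for each chance and decision node, a conditional probability distribution (CPD) for each chance node, and a real function of its parents for each utility node.

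We write $\mathrm{Pa}_V$ for the parents of $V$ and $\mathrm{Fa}_V=\mathrm{Pa}_V\cup\{V\}$. A node $V$ is **r-reachable** from a decision $D$ if a new parent $\hat V$ of $V$ would be d-connected, given $\mathrm{Fa}_D$, to a utility node that descends from $D$ and has the same owner. A **subgame base** is a set of nodes that contains everything r-reachable from its decisions, and every directed path between its members. A **subgame** keeps a base and fixes the values of the other nodes. The whole model is a subgame of itself.

### 2.2 Policies and Equilibria

A **decision rule** for $D$ is a CPD $\pi_D(D\mid \mathrm{Pa}_D)$, and a (behavioural) **policy profile** $\pi$ gives a rule for each decision. It is **pure** if all its rules are deterministic. A value of $\mathrm{Pa}_D$ is a **context**. A context is **feasible** if it has positive probability under some profile, or equivalently under every fully mixed one. Each agent maximises the expected sum of its utility nodes.

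**Definition 2 ([6, 8]).** A profile is a **Nash equilibrium (NE)** if no agent gains by changing its rules. It is a **subgame perfect equilibrium (SPE)** if it is an NE in every subgame. It is a **trembling hand perfect equilibrium (THPE)** if it is a limit of NEs of perturbed models. A perturbed model puts a positive lower bound on the probability of each action in each context, and these bounds must tend to zero.

Every SPE is an NE, and by continuity so is every THPE.

## 3 Equilibrium Guarantees for MAIDs

In this section we give the construction and explain the results. Full proofs are in Appendix B.

### 3.1 Guarantees and Product Systems

**Definition 3.** A MAID **guarantees** a kind of equilibrium if every MAIM on it has an equilibrium of that kind.

**Definition 4.** A **product system** $\Phi$ in the variables $x_1,\dots,x_n$ is a list of $m\ge2$ constraints
$$\prod_{v\in L^g}x_v<\prod_{v\in B^g}x_v+k^g\qquad(g=1,\dots,m),$$
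where $L^g,B^g\subseteq\{1,\dots,n\}$ are disjoint and $k^g\in\{0,1,2\}$. Empty products equal 1. A **solution** is a vector of positive integers satisfying every constraint.

**Lemma 1.** *From any polynomial equation with integer coefficients one can compute a product system, with additional variables, whose solutions have all entries at least 2 and project onto the solutions of the equation in integers at least 2.*

### 3.2 The Diagram of a Product System

The MAID $\mathcal G_\Phi$ has a parentless chance node $T$. For each variable it has a decision $H_v$ and a decision $R_v$, called a **register**. We write $R_L=(R_v)_{v\in L}$, and similarly for other tuples. An empty tuple has one possible value.

Each constraint $g$ has a **gadget**. The gadgets form a ring, so $g$ is read modulo $m$, and we omit the superscript $g$ where possible. For $j=1,\dots,2k+2$, put
$$B_j=\varnothing\ \text{ if } j\le 2k,\qquad B_j=B\ \text{ otherwise.}$$
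The gadget has decisions $Y,A,Z$. For each $j$ it has decisions $D_j,S_j,K_j,P_j$, and a chance node $X_j$ with parents $D_j$, $Z$ and $R_{B_j}$. Each decision $F$ belongs to a separate agent, who has one utility node $U_F$. The remaining edges are as follows.

| Decision $F$ | Parents of $F$ | Parents of $U_F$ |
|---|---|---|
| $H_v$ | $T$ | $H_v,\ T$ |
| $R_v$ | $T$, all $D^g_j$ with $v\in L^g$ | $R_v,\ H_v$ |
| $A$ | $T,\ R_L$, all $D_j$, all $K_j$ | $A,\ Y$ |
| $Z$ | none | $Z,\ A$ |
| $S_j$ | $X_j$ | $S_j,\ X_j$ |
| $K_j$ | $S_j$ | $K_j,\ S_j$ |
| $P_j$ | $S_j,\ A,\ R_L$ | $P_j,\ K_j$ |
| $Y^g$ | none | $Y^g$, all $D_j^{g-1}$ |
| $D_j$ | $T,\ Y,\ H_L$ | $P_j,\ R_{B_j}$, all $S_i$ and $P_i$ with $i<j$ |

The graph is acyclic, because edges respect the order $T,Y,Z,H,D,R,X,S,K,A,P,U$. We call the decisions in the first seven rows **followers**. The **target** of a follower $F$ is the parent of $U_F$ other than $F$.

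The **forgetful diagram** $\mathcal G'_\Phi$ replaces $Y^1$ by two parentless decisions $Y',Y''$ of the same agent, each with all the children of $Y^1$. We continue to write $Y^1$ for the pair, and treat it as one decision whose rule must be a product distribution.

**Proposition 1.** *If $\Phi$ has a solution, then some MAIM on $\mathcal G_\Phi$ has no pure NE, and some MAIM on $\mathcal G'_\Phi$ has no NE.*

The idea is to pass a bit around the ring and negate it once. Register $R_v$ holds a random number in $\{1,\dots,x_v\}$. In each gadget, $A$ and $Z$ copy the bit from $Y$, the decisions $D_j$ vote on its value, and the next gadget adopts the weighted majority. If $D_j$ votes falsely, then $X_j$ usually reveals $R_{B_j}$, and $P_j$ fines the voter by naming this value.

A false vote can be sustained only by a threat to fine the true vote too. For that, the value of $R_{B_j}$ must reach $P_j$ through $A$ and $R_L$. There are $\prod_L x_v$ spare messages, and each pair of a voter and a value needs its own. There are $2(\prod_B x_v+k)$ such pairs, so the constraint keeps the false votes in the minority.

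The converse must deal with arbitrary parametrisations. To reach the refinements we also need the threats to be credible, in the following sense.

**Definition 5 (after [9]).** A pure profile $\pi$ in a MAIM on $\mathcal G_\Phi$ or $\mathcal G'_\Phi$ is a **sequential equilibrium** if there are fully mixed profiles $\sigma_\epsilon\to\pi$ such that, for every decision $F$, feasible context $c$ and action $d$,
$$\limsup_{\epsilon\to0}\Big(\mathbb E^{\sigma_\epsilon}[U_F\mid c,d]-\mathbb E^{\sigma_\epsilon}[U_F\mid c,\pi_F(c)]\Big)\le0.\tag{1}$$

Each agent moves once, so applying (1) to the contexts reached under $\pi$ shows that $\pi$ is an NE.

**Proposition 2.** *If a MAIM on $\mathcal G_\Phi$ or $\mathcal G'_\Phi$ has no pure sequential equilibrium, then $\Phi$ has a solution $q$ with $q_v\le|\mathrm{dom}(R_v)|$ for all $v$.*

Here $q_v$ counts the actions that $R_v$ uses as best replies to its target. If $q$ violates a constraint, then that gadget has enough messages to coerce either half of its voters. We let each half vote optimally for one possible input, and use $A$ to indicate which half is being punished. The votes then no longer depend on the actual input, which cuts the ring. The threats are credible because $R_v$, $A$ and $P_j$ do not observe their targets: after a surprise, they can believe that the target has trembled.

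**Example 2 (Pell's equation).** *Apply Lemma 1 to $x^2=61y^2+1$, whose least positive solution has $x=1766319049$. The resulting diagram has a model with no pure NE, but in every such model some agent has at least $1766319049$ actions.*

### 3.3 Refinements and Undecidability

For $\mathcal G\in\{\mathcal G_\Phi,\mathcal G'_\Phi\}$, Appendix A defines diagrams $\mathcal G^{\mathrm{SPE}}$ and $\mathcal G^{\mathrm{THPE}}$. The first adds an onlooker whose presence makes every proper subgame trivial. The second adds clerks whose trembles can break ties in favour of a prescribed action.

**Proposition 3.** *Let $\mathsf S$ be SPE or THPE, and let $\mathcal G\in\{\mathcal G_\Phi,\mathcal G'_\Phi\}$.*

1. *If $\mathcal G$ guarantees a pure sequential equilibrium, then $\mathcal G^{\mathsf S}$ guarantees a pure $\mathsf S$.*
2. *If $\mathcal G^{\mathsf S}$ guarantees an $\mathsf S$, then $\mathcal G$ guarantees an NE. The same holds with "pure" on both sides.*

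Together these give our main result.

**Theorem 1.** *Let $\mathsf S$ be NE, SPE or THPE. The following problems are $\Pi^0_1$-complete, and hence undecidable.*

1. *Does a given MAID guarantee a pure $\mathsf S$? This holds even if every agent has one decision.*
2. *Does a given MAID guarantee an $\mathsf S$? This holds even if one agent has two parentless decisions and every other agent has one decision.*

*Both statements remain true if all chance and decision domains must have at least two elements.*

The restriction in the second statement is sharp. If every agent has one decision then recall is perfect, and an NE always exists.

**Corollary 1.** *For each of these six problems, there is no computable function $h$ such that every $N$-node MAID that fails the guarantee has a counterexample whose chance and decision domains have size at most $h(N)$.*

## 4 Discussion and Conclusions

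Sufficient information and sufficient recall can be weakened, but no algorithm can turn them into exact criteria. Every sound and decidable test for one of our guarantees misses infinitely many diagrams. Searching small models cannot replace such a test, by Corollary 1.

Complete criteria can therefore exist only for restricted classes of diagrams or parametrisations. Our construction uses chance nodes, directly observed actions and an unbounded number of agents. We do not know whether the problems become decidable without chance nodes, or, for pure equilibria, with a fixed number of agents who have perfect recall.

## A Transformations between Diagrams

Let $\mathcal G\in\{\mathcal G_\Phi,\mathcal G'_\Phi\}$. Both transformations preserve acyclicity, because the new decisions have only utility nodes as children.

### A.1 Adding an Onlooker

To form $\mathcal G^{\mathrm{SPE}}$, add an agent with one decision $O$ and no utility node. Make every chance and decision node of $\mathcal G$ a parent of $O$, and make $O$ a parent of every utility node.

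### A.2 Adding Clerks

To form $\mathcal G^{\mathrm{THPE}}$, do the following for each decision $F$ of $\mathcal G$. Let $I_F$ be the set of parents of $U_F$ in $\mathcal G$.

- Add an agent with one decision $C_F$, whose parents are $I_F\cup\mathrm{Fa}_F$.
- Give this agent a utility node with parents $I_F\cup\{C_F\}$.
- Make $C_F$ the only parent of $U_F$.

## B Proofs

### B.1 Proof of Lemma 1

Write the equation as $p=p'$ with non-negative coefficients, double both sides, and add 2 to each. Both sides are now built from variables and the constant 2 by addition and multiplication. Naming each subterm gives equations of the forms $x=2$, $x=y$, $z=xy$ and $z=x+y$, in integers at least 2. For $z>0$, Robinson's identity [13] says that
$$z=x+y\iff(xz+1)(yz+1)=z^2(xy+1)+1,$$
as one checks by expanding. Naming subterms again, we can replace addition by multiplication and equations $y=x+1$. By introducing copies, we may assume that no variable occurs twice in an equation.

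Now impose $1<x$ for every variable, and translate the equations as follows.

| Equation | Constraints |
|---|---|
| $x=2$ | $x<1+2$ |
| $x=y$ | $x<y+1,\quad y<x+1$ |
| $y=x+1$ | $x<y,\quad y<x+2$ |
| $z=xy$ | $z<xy+1,\quad xy<z+1$ |

These have the form required by Definition 4. ∎

### B.2 Proof of Proposition 1

Let $x$ be a solution. Define a MAIM $\mathcal M_x$ on $\mathcal G_\Phi$ as follows.

- $H_v$ and $R_v$ have domain $\{1,\dots,x_v\}$, and $T$ is uniform on the product of these sets.
- $Y,A,Z,D_j$ have domain $\{0,1\}$.
- With $\Omega_j=\mathrm{dom}(R_{B_j})$, the nodes $X_j,S_j,K_j,P_j$ have domain $\Omega_j\cup\{\bot\}$.
- Let $\gamma_j=4^{-2^{j-1}}$. Then $X_j=R_{B_j}$ with probability $1-\gamma_j$ if $D_j\ne Z$, and with probability $\gamma_j$ if $D_j=Z$. Otherwise $X_j=\bot$.
- A follower receives 1 if it equals its target, and 0 otherwise. For $H_v$ this means $H_v=T_v$.
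- $D_j$ is *fined* if $P_j=R_{B_j}$ and $P_i=S_i$ for all $i<j$. It receives $-1$ if fined, and 0 otherwise.
- For $g\neq1$, $Y^g$ receives $\sum_j|\Omega_j^{g-1}|\,\mathbf 1[Y^g=D^{g-1}_j]$. For $g=1$, replace the equality in the indicator by $\neq$.

Let $\pi$ be any NE, not necessarily pure, and suppose that $Y^g=y$ almost surely. We show that $Y^{g+1}$ is almost surely $y$ if $g<m$, and almost surely $1-y$ if $g=m$.

**Step 1: followers copy.** Almost surely,
$$H_v=R_v=T_v,\qquad A=y,\qquad S_j=K_j=P_j=X_j.\tag{2}$$
To see this, take these followers in the order written. Each has a target that is not its descendant and that almost surely equals a function of its parents. It can therefore secure payoff 1, and in an NE it does.

The value of $Z$ affects the CPDs of the $X_j$ but not their supports. So the rule at $Z$ does not affect which assignments to the other chance and decision nodes have positive probability. Thus $A=y$ whatever $Z$ does, and hence $Z=y$ almost surely.

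Every value of $X_j$ has positive probability, so $S_j$ copies $X_j$ in every context. Also, the context $(\bot,y,r)$ of $P_j$ has positive probability for every $r\in\mathrm{dom}(R_L)$, so
$$\pi_{P_j}(\bot\mid\bot,y,r)=1.\tag{3}$$

**Step 2: each false vote needs a message.** Call a pair $(j,b)$ with $b\in\Omega_j$ *false* if $\Pr(D_j\ne y\mid T=t)>0$ for some $t$ with $t_{B_j}=b$. Fix such a pair and such a $t$, and condition on $T=t$. The context of $D_j$ is then $(t,y,t_L)$. By (2), playing $1-y$ there is fined with probability $1-\gamma_j$. This action is optimal, so playing $y$ instead is fined with probability at least $1-\gamma_j$.

Suppose that $D_j$ plays $y$. Since $L\cap B=\varnothing$, no register in $R_B$ descends from $D_j$, and so still $R_{B_j}=b$. The event $\mathcal E=\{S_1=\dots=S_j=\bot\}$ has probability at least
$$\gamma_1\cdots\gamma_{j-1}(1-\gamma_j)=4\gamma_j(1-\gamma_j)\ge3\gamma_j.$$
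Hence the fine has probability at least $2/3$ given $\mathcal E$. The same bound then holds given $\mathcal E$ and some value $s$ of $(A,R_L)$. For this $s$,
$$\pi_{P_j}(b\mid\bot,s)>\tfrac12,\qquad \pi_{P_i}(\bot\mid\bot,s)>\tfrac12\quad\text{for all }i<j.\tag{4}$$

**Step 3: counting.** No $s$ satisfies (4) for two different pairs. For $(j,b)$ and $(j,b')$, the conditions on $P_j$ conflict. For $(j,b)$ and $(i,b')$ with $i<j$, the conditions on $P_i$ conflict. By (3), the first entry of $s$ is $1-y$. So there are at most $\prod_Lx_v$ false pairs. As $T_{B_j}$ is uniform on $\Omega_j$,
$$\sum_j|\Omega_j|\Pr(D_j\ne y)\le\prod_Lx_v<\prod_Bx_v+k=\tfrac12\sum_j|\Omega_j|.$$
No $D_j^g$ descends from $Y^{g+1}$, since $m\geq2$. The unique optimal action of $Y^{g+1}$ is therefore $y$ if $g<m$, and $1-y$ if $g=m$.

Going once around the ring shows that **$\mathcal M_x$ has no NE in which $Y^1$ is deterministic**. In particular, it has no pure NE.

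**Step 4: the forgetful diagram.** Use the same parameters with $Y'$ in place of $Y^1$. Let $Y''$ be binary, and let its only effect on payoffs be that its owner loses 1 if $Y'\ne Y''$. Against fixed rules of the other agents, this owner's payoff has the form $f(Y')-\mathbf 1[Y'\neq Y'']$. So in any NE, $Y'=Y''$ almost surely. The two are independent, so both are deterministic. Substituting the value of $Y''$ into the other agents' rules gives an NE of $\mathcal M_x$ with $Y^1$ deterministic, which is impossible. ∎

### B.3 Proof of Proposition 2

Fix a MAIM on either diagram. For each follower $F$, choose a map $\phi_F$ that sends each value of its target to an action maximising $U_F$. Let $Q_v$ be the range of $\phi_{R_v}$, and put
$$q_v=|Q_v|,\qquad Q_L=\prod_{v\in L}Q_v,\qquad \rho_v(t)=\phi_{R_v}(\phi_{H_v}(t))\in Q_v.$$
Assume that $q$ is not a solution. We construct a pure sequential equilibrium.

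Choose one gadget with $|Q_L|\ge|Q_B|+k$, and call it **broken**. In that gadget, for each parity of $j$, there are exactly $|Q_B|+k$ pairs $(j,b)$ with $b\in Q_{B_j}$. So there is a map $\mathrm{code}(j,b)\in Q_L$ that is injective on the pairs of each parity. Also choose actions $\alpha_j$ in the range of $\phi_A$ that depend only on the parity of $j$. If this range has more than one element, choose different actions for the two parities.

**Step 1: votes.** In any gadget, fix $b\in Q_{B_j}$, a value $z$ of $Z$, and actions $d_1,\dots,d_j$. For $i\le j$, draw the $X_i$ independently from their CPDs given $(d_i,z,b_{B_i})$. This makes sense because $B_i\subseteq B_j$. Put
$$S_i=\phi_{S_i}(X_i),\qquad K_i=\phi_{K_i}(S_i),\qquad P_i=\phi_{P_i}(K_i).$$
Let $w_j(b,z,d_{<j},d_j)$ be the resulting expectation of $U_{D_j}$, with $R_{B_j}=b$. For $\kappa\in\mathrm{dom}(K_j)$, let $w_j^\kappa(b,z,d_{<j})$ be the expectation when $P_j$ is set to $\phi_{P_j}(\kappa)$ instead. Since $K_j$ is independent of $(S_i,P_i)_{i<j}$, the first quantity is an average of the second. Hence
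$$w_j(b,z,d_{<j},d_j)\ge\min_\kappa w_j^\kappa(b,z,d_{<j}).\tag{5}$$

Given *inputs* $z_1,\dots,z_{2k+2}\in\mathrm{dom}(Z)$, define *votes* $f_j:Q_{B_j}\to\mathrm{dom}(D_j)$ recursively by
$$f_j(b)\in\arg\max_d\,w_j(b,z_j,f_{<j}(b),d),\qquad f_{<j}(b)=(f_i(b_{B_i}))_{i<j}.$$
In the broken gadget, use the inputs $z_j=\phi_Z(\alpha_j)$. Then go once around the ring, starting with the next gadget. At gadget $g$, choose $y^g$ to maximise the expectation of $U_{Y^g}$ when the voters of gadget $g-1$ play $f_j(\rho_{B_j}(T))$. Put $a^g=\phi_{A^g}(y^g)$ and $z^g=\phi_{Z^g}(a^g)$. If $g$ is not broken, define its votes using the inputs $z_j=z^g$.

The last step defines these three values for the broken gadget, where we call them $y,a,z$.

**Step 2: threats.** In the broken gadget, call $j$ **coerced** if $\alpha_j\ne a$. If $j$ is not coerced, then $z_j=z$. For coerced $j$ and $b\in Q_{B_j}$, call $(\alpha_j,\mathrm{code}(j,b))$ the **signal** for $(j,b)$, and choose
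$$\kappa(j,b)\in\arg\min_\kappa w_j^\kappa(b,z,f_{<j}(b)).$$
If any $j$ is coerced, the range of $\phi_A$ has more than one element. Distinct pairs therefore have distinct signals. No signal has first entry $a$.

Define a pure profile $\pi$ by the following default rules.

- $H_v$, $S_j$ and $K_j$ apply their maps $\phi$ to their only parent.
- $Y^g$, $A^g$ and $Z^g$ play $y^g$, $a^g$ and $z^g$.
- $R_v$ plays $\rho_v(T)$, and $D_j$ plays $f_j(\rho_{B_j}(T))$.
- $P_j$ plays $\phi_{P_j}(\phi_{K_j}(S_j))$.

There are two exceptions, both for the broken gadget.

- If some voter departs from its rule, let $j$ be the largest index of such a voter and let $b=\rho_{B_j}(T)$. Then $(A,R_L)$ play $(\alpha_j,\mathrm{code}(j,b))$. Each of these decisions observes $T$ and the voters, so it can compute its part.
- If $(A,R_L)$ is the signal for $(j,b)$, then $P_j$ plays $\phi_{P_j}(\kappa(j,b))$.

Note that no rule of $\pi$, and no chance CPD, depends on any $H_v$, $Y^g$ or $K^g_j$.

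**Step 3: trembles.** A *tremble* is an action other than the one that $\pi$ prescribes in the given context. Under $\sigma_\epsilon$, a tremble of *cost* $e$ has probability $\epsilon^e$, and the prescribed action has the remaining probability. In $\mathcal G'_\Phi$, the decisions $Y'$ and $Y''$ tremble independently. Every tremble costs 1, with two exceptions in the broken gadget. Put $\ell=|L|+4$.

- A tremble of $A$ to $a'$ costs $\ell$ if $(a',R_L)$ is the signal for some $(j,b)$ and $K_j\ne\kappa(j,b)$.
- For each $(j,b)$, choose a value $\eta(j,b)$ of $(Y,H_L)$ that the maps $\phi_A$ and $\phi_{R_v}$ send to $(\alpha_j,\mathrm{code}(j,b))$. A tremble of $D_j$ costs $\ell$ if $(Y,H_L)=\eta(j,\rho_{B_j}(T))$, and $(2^j+1)\ell$ otherwise.

For small $\epsilon$ these profiles are fully mixed, and they converge to $\pi$.

An *outcome* is an assignment to the chance and decision nodes in which each chance value has positive probability given its parents. If its trembles have total cost $e$, its probability is asymptotic to a positive multiple of $\epsilon^e$. So, conditional on any non-empty set of outcomes, $\sigma_\epsilon$ concentrates on the cheapest ones.

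**Step 4: followers other than $Z$.** Fix such a follower $F$, a feasible context $c$ and an action $d$. We show that, in every cheapest outcome extending $(c,d)$, the target of $F$ has a value $\tau(c)$ that depends only on $c$ and satisfies $\pi_F(c)=\phi_F(\tau(c))$. This implies (1). For $H_v$, $S_j$ and $K_j$ it is immediate, as they observe their targets.

*Let $F$ be $R_v$ or $A^g$.* The pair $(c,d)$ fixes no $H$ or $Y$ node. Changing these nodes in an outcome affects only their own costs and the costs of trembles by the broken gadget's voters.

Suppose that none of these voters trembles, or that the target of $F$ is not among the broken gadget's $(Y,H_L)$. Then the target does not tremble in a cheapest outcome, since resetting it would lower the cost. In this case $F$ follows its default rule, which is $\phi_F$ of the target's prescribed value.

Otherwise, let $j$ be the largest index of a trembling voter and let $b=\rho_{B_j}(T)$. Both are determined by $c$. If $(Y,H_L)\ne\eta(j,b)$, changing it to $\eta(j,b)$ saves $2^j\ell$ at $D_j$. Elsewhere it adds at most
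$$|L|+2+\sum_{1\le i<j}2^i\ell=|L|+2+(2^j-2)\ell<2^j\ell.$$
So $(Y,H_L)=\eta(j,b)$ in every cheapest outcome. The first exception in Step 2 prescribes exactly $\phi_F$ of the corresponding entry.

*Let $F$ be $P_j$.* Suppose first that its gadget is not broken, or that $c$ contains no signal for a pair with first entry $j$. Then changing $K_j$ affects no cost but its own. So $K_j=\phi_{K_j}(S_j)$ in every cheapest outcome, as the default rule requires.

Now suppose that $c$ contains the signal for $(j,b)$. Ignore the cost of $d$, which is fixed. We can build an outcome extending $(c,d)$ in topological order, setting $K_j=\kappa(j,b)$ and allowing further trembles only at $R_L$, $S_j$ and $A$. Its cost is at most $|L|+3<\ell$. Hence no voter of the broken gadget trembles in a cheapest outcome. The prescribed action of $A$ is then $a\ne\alpha_j$, so $A$ has trembled, at a cost below $\ell$. This forces $K_j=\kappa(j,b)$, as the second exception requires.

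**Step 5: the decisions $Y$, $Z$ and $D_j$.** For each such $F$, the set $\mathrm{Fa}_F$ contains all parents of its members. Conditioning on it is therefore the same as fixing its values. In the limit, all decisions outside it follow $\pi$.

Whatever $Y^g$ or $Z^g$ does, all voters follow their rules and $A^g=a^g$. So $y^g$ and $z^g$ are optimal by definition.

Consider $D_j^g$ in a context with $T=t$, and let $b=\rho_{B_j}(t)$. Whatever it does, the other voters follow their rules, $Z^g=z^g$, and $R_{B_j}=b$. For the last claim, only a voter of the broken gadget can move any register, and it moves only $R_L$, which is disjoint from that gadget's $R_B$.

If the gadget is not broken, or $j$ is not coerced, then all its $P_i$ follow their default rules. Action $d$ pays $w_j(b,z^g,f_{<j}(b),d)$. Since $z_j=z^g$, the vote $f_j(b)$ is optimal.

If $j$ is coerced, the vote $f_j(b)$ pays $w_j(b,z,f_{<j}(b),f_j(b))$. Any other action triggers the signal for $(j,b)$, under which each $P_i$ with $i\neq j$ keeps its default rule. That action therefore pays $\min_\kappa w_j^\kappa(b,z,f_{<j}(b))$, which is no greater by (5).

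Thus (1) holds at every decision. ∎

### B.4 Proof of Proposition 3

**Subgame perfection.** In $\mathcal G^{\mathrm{SPE}}$, let $F\ne O$ be a decision node. Its owner's utility node $U_F$ descends from it through $O$. Every chance or decision node $V\notin\mathrm{Fa}_F$ is r-reachable from $F$, by the path $\hat V\to V\to O\to U_F$, or by $\hat O\to O\to U_F$ if $V=O$. The node $U_F$ is also r-reachable from $F$.

No decision other than $O$ observes $Z^1$, so a subgame base containing $F$ contains $Z^1$. As $Z^1$ has no parents, the base contains all chance and decision nodes, and then all utility nodes. Thus a proper subgame has no decision except possibly $O$, whose owner is indifferent. It follows that NEs and SPEs coincide on $\mathcal G^{\mathrm{SPE}}$.

For part 1, take a MAIM on $\mathcal G^{\mathrm{SPE}}$ and let $O$ play a constant. This leaves a MAIM on $\mathcal G$, and any pure NE of it extends to a pure SPE.

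For part 2, extend a MAIM on $\mathcal G$ by making $O$ binary and irrelevant to all payoffs. Any SPE of the extension restricts to an NE, and restriction preserves purity.

**Trembling hand perfection, part 2.** Extend a MAIM on $\mathcal G$ as follows. The clerk $C_F$ reports a value of $I_F$, and receives 1 for a true report and 0 otherwise. The node $U_F$ applies its old function to the report.

In a perturbed model every feasible context has positive probability. So in any NE of it, each false report has its minimum probability in every feasible context. In a THPE, the clerks are therefore truthful in all feasible contexts, and deviations reach no others. Since a THPE is an NE, it restricts to an NE of the original model. Again purity is preserved.

**Trembling hand perfection, part 1.** Take any MAIM on $\mathcal G^{\mathrm{THPE}}$. For each clerk choose a best reply map $\psi_F:\mathrm{dom}(I_F)\to\mathrm{dom}(C_F)$. The payoffs $u_F=U_F\circ\psi_F$ define a MAIM on $\mathcal G$. Let $\pi$ be a pure sequential equilibrium of it, with witnesses $\sigma_\epsilon$. Let $\beta(\epsilon)\ge0$ be the largest of the finitely many differences in (1), and put $\lambda=\sqrt{\epsilon+\beta(\epsilon)}$. Then $\lambda\to0$, and both $\epsilon$ and $\beta(\epsilon)$ are $o(\lambda)$.

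Let $\nu_F$ be uniform on $\mathrm{dom}(C_F)$. Let $\nu_F^+$ be the equal mixture of $\nu_F$ and a point mass at a maximiser of $U_F$. Extend $\sigma_\epsilon$ to the clerks as follows. With probability $1-\lambda$, the clerk $C_F$ plays $\psi_F(I_F)$. Otherwise it draws from $\nu_F^+$ if $F$ played the action prescribed by $\pi$, and from $\nu_F$ if not. The extended profile is fully mixed and converges to the pure profile $(\pi,\psi)$.

Define a perturbed model by giving each non-prescribed action its probability under this profile as its lower bound, and each prescribed action the lower bound $\epsilon$. These bounds are valid for small $\epsilon$, and they tend to zero. It remains to show that the extended profile is an NE of this model when $\epsilon$ is small.

Each clerk puts the greatest permitted probability on a best reply. An original agent with constant $U_F$ is indifferent. For any other original agent,
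$$\Delta_F=\mathbb E_{\nu_F^+}[U_F]-\mathbb E_{\nu_F}[U_F]>0.$$
Its payoff from action $d$ in a feasible context $c$ is
$$(1-\lambda)\,\mathbb E^{\sigma_\epsilon}[u_F\mid c,d]+\lambda\,\mathbb E_{\nu_F}[U_F]+\lambda\Delta_F\,\mathbf 1[d=\pi_F(c)].$$
So the prescribed action beats every other by at least $\lambda\Delta_F-\beta(\epsilon)\ge\lambda\Delta_F/2$. An agent with one decision puts the greatest permitted probability on this action, and is therefore playing a best response.

The forgetful agent's payoff is linear in each of its two rules. It therefore has a best response in which each rule puts the greatest permitted probability on one action. Let $\mu$ be the largest tremble probability at $Y'$ or $Y''$ under $\sigma_\epsilon$. Each such pair of rules pays within $O(\epsilon+\mu)$ of the corresponding pure joint action. Since $\mu\to0$, we may take $\lambda=\sqrt{\epsilon+\mu+\beta(\epsilon)}$ throughout the argument above. The margin $\lambda\Delta_F/2$ then exceeds this error, so the prescribed pair of rules is a best response.

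Hence $(\pi,\psi)$ is a pure THPE. ∎

### B.5 Proofs of Theorem 1 and Corollary 1

**Membership.** Fix a MAID and the sizes of its chance and decision domains. Expected utilities, in the model and in each of its finitely many subgames, are polynomials in the parameters and the decision rules. A profile is a THPE exactly when, for every $\xi>0$, it lies within $\xi$ of an NE of a perturbed model whose bounds are below $\xi$.

For each of the six problems, the existence of a counterexample with the given domain sizes is therefore a first-order sentence about the ordered field of real numbers. Such sentences are decidable [14]. Enumerating all domain sizes shows that failure of a guarantee is recursively enumerable, so each problem is in $\Pi^0_1$.

**Hardness.** By the Davis–Putnam–Robinson–Matiyasevich theorem [3], solvability of polynomial equations in positive integers is $\Sigma^0_1$-complete. Shifting the variables and applying Lemma 1, the same is true of product systems whose solutions have all entries at least 2.

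Write $\mathcal G^{\mathrm{NE}}=\mathcal G$. If $\Phi$ has no solution, Propositions 2 and 3 show that both $(\mathcal G_\Phi)^{\mathsf S}$ and $(\mathcal G'_\Phi)^{\mathsf S}$ guarantee a pure $\mathsf S$. If $\Phi$ has a solution, Propositions 1 and 3 show that $(\mathcal G_\Phi)^{\mathsf S}$ does not guarantee a pure $\mathsf S$, and that $(\mathcal G'_\Phi)^{\mathsf S}$ does not guarantee any $\mathsf S$.

These diagrams are computable from $\Phi$ and have the stated numbers of decisions per agent. Every chance and decision domain in our counterexamples has at least two elements, so the reduction also works under that convention. This proves Theorem 1.

Finally, a computable bound on the domains of a counterexample would leave only finitely many first-order sentences to check for each MAID. The guarantee would then be decidable, contradicting Theorem 1. This proves Corollary 1. ∎
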